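\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\square$\end{trivlist}}

\newcommand{\M}{\mathcal M}
\newcommand{\Sch}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\bR}{\mathbf R}
\newcommand{\bP}{\mathbf P}
\newcommand{\act}{\mathit{Act}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\VT}{V_{\mathrm T}}
\newcommand{\VE}{V_{\mathrm E}}
\newcommand{\VH}{V_{\mathrm H}}
\newcommand{\VC}{V_{\mathrm C}}

\title{The Price of Time Abstraction in CTMDPs and Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare timed and time-abstract schedulers for maximal time-bounded reachability in finite continuous-time Markov decision processes (CTMDPs). It is well known that access to a clock can help a scheduler. We ask how much it can help, and how much additional time makes up for its loss.

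In every CTMDP, time-abstract schedulers whose time bound is stretched by a factor $c>1$ obtain at least the fraction $1-1/c$ of the timed optimum, and this fraction is best possible for every $c$. In uniform CTMDPs, they lose nothing once $c$ reaches $1/(1-e^{-1/e})=3.2488\ldots$, and no smaller constant has this property. Compared with timed schedulers that decide only on entering a location, the worst-case relative loss in general CTMDPs is $\exp(-c^{(1+o(1))c})$ as $c\to\infty$. Without any stretching, the worst-case ratio between the timed and the time-abstract optimum is linear in the number of locations.

Finally, the bounds for stretched time carry over to the values of turn-based Markov games, while no such bounds hold for minimal reachability.
\end{abstract}

\section{Introduction}

Continuous-time Markov decision processes (CTMDPs) combine exponentially distributed delays with nondeterministic choice. Their central analysis problem is \emph{maximal time-bounded reachability}: resolve the choices by a scheduler such that a goal region is reached by time $t$ with the highest possible probability.

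The answer depends on what the scheduler can see. \emph{Timed} schedulers read a clock. In their general form they may revise a decision at any moment \cite{Mil68,RS11}, while \emph{early} timed schedulers commit to an action when they enter a location. \emph{Time-abstract} schedulers see only the sequence of locations and actions.

Time-abstract schedulers are attractive because they are simple. For uniform CTMDPs, in which all actions have the same exit rate, it suffices to count steps, and the optimum can be approximated efficiently \cite{BHKH05}. Rabe and Schewe \cite{RS10} showed that every CTMDP has an optimal time-abstract scheduler that becomes memoryless after finitely many steps. Br\'azdil et al.~\cite{BFKKK13} obtained a similar result for uniform games. These results leave open how good an optimal time-abstract scheduler is. An engineer who builds a controller without a clock needs to know how much performance is lost. An analyst who bounds a failure probability over time-abstract environments needs to know what this implies for arbitrary ones.

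\paragraph{Timed versus time-abstract schedulers.}
Timed schedulers can be strictly better even in uniform CTMDPs \cite{BHKH05}, and the hierarchy of scheduler classes is charted in \cite{NSK09}. Butkova et al.~\cite{BHHK15} showed that time-abstract schedulers approach the timed optimum if the model is uniformised with ever higher rates. This changes the model: the added transitions are visible, and they serve as the ticks of a clock. We are not aware of an earlier sharp bound on the loss in the unchanged model.

We use two yardsticks from other areas. The ratio of the two optima is an adaptivity gap in the sense of Dean, Goemans and Vondr\'ak \cite{DGV08}. The idea of paying for missing information with speed is due to Kalyanasundaram and Pruhs \cite{KP00}. In our setting, multiplying all rates by $c$ is the same as stretching the time bound from $t$ to $ct$.

\paragraph{Contribution.}
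Let $\VT$, $\VE$ and $\VH$ denote the maximal reachability probabilities of timed, early and time-abstract schedulers in a finite CTMDP. We prove the following.
\begin{itemize}
\item[$\circ$] In uniform CTMDPs, a constant speed-up replaces the clock:
\[
\VH(c^*t)\ \ge\ \VT(t)\qquad\text{for}\quad c^*=\frac1{1-e^{-1/e}}=3.2488\ldots,
\]
and $c^*$ is the least constant with this property (Theorems \ref{thm:uniform} and \ref{thm:uniformlow}).
\item[$\circ$] In all CTMDPs, $\VH(ct)\ge(1-\frac1c)\VT(t)$, and the factor is best possible for every $c>1$ (Theorems \ref{thm:general} and \ref{thm:generallow}).
\item[$\circ$] With equal time bounds, $\VT(t)\le e(n+1)\VH(t)$, where $n$ is the number of non-goal locations from which the goal can be reached. The ratio can be arbitrarily close to $n+1$ (Theorems \ref{thm:equal} and \ref{thm:generallow}).
\item[$\circ$] The supremum of $\VE(t)/\VH(ct)$ over all CTMDPs is $1+\exp(-c^{(1+o(1))c})$ as $c\to\infty$. If exit rates are bounded by $\lambda$, the least stretch that guarantees $\VH(ct)\ge\VE(t)$ is $(1+o(1))\ln(\lambda t)/\ln\ln(\lambda t)$ as $\lambda t\to\infty$ (Corollary \ref{cor:early}).
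\end{itemize}
Theorem \ref{thm:min} shows that these stretching results have no counterpart for minimal reachability. Section \ref{sec:games} extends them to games.

All upper bounds start from a change of measure that removes the CTMDP from the problem. What remains is a question about a sum of exponential delays whose rates are chosen adaptively: how does its chance of meeting a deadline compare with that of an independent replay with the same rates? Such comparisons are the subject of decoupling theory \cite{PG99}. We need inequalities of a particular form, in which the conditional probability for the replay appears in the denominator, and we prove them below.

\section{Continuous-Time Markov Decision Processes}

A CTMDP $\M=(L,\act,\bR,\nu,B)$ consists of finite sets $L$ of locations and $\act$ of actions, a rate matrix $\bR:L\times\act\times L\to\mathbb R_{\ge0}$, an initial distribution $\nu$, and an absorbing goal region $B\subseteq L$. An action $a$ is \emph{enabled} in $l$ if its exit rate $\bR(l,a,L)=\sum_{l'}\bR(l,a,l')$ is positive, and we then put $\bP(l,a,l')=\bR(l,a,l')/\bR(l,a,L)$. Every location has an enabled action. We write $\lambda$ for the largest exit rate, and call $\M$ \emph{uniform} if all enabled actions have exit rate $\lambda$. A location is \emph{live} if it is not in $B$ but has a path to $B$.

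\paragraph{Paths.}
A run has the form
\[
l_0\xrightarrow{a_1,\tau_1}l_1\xrightarrow{a_2,\tau_2}l_2\cdots,
\]
where $\tau_i$ is the time of the $i$-th step and $\tau_0=0$. This step has \emph{delay} $X_i=\tau_i-\tau_{i-1}$ and \emph{rate} $\lambda_i=\bR(l_{i-1},a_i,L)$. A \emph{timed path} is a finite prefix of a run. Erasing its times gives a \emph{time-abstract path}.

\paragraph{Schedulers.}
A scheduler is a measurable function that selects an enabled action. We distinguish four classes by the argument of this function:
\begin{itemize}
\item[$\circ$] \emph{timed} (T) schedulers see the timed path and the current time;
\item[$\circ$] \emph{early} (E) schedulers see the timed path;
\item[$\circ$] \emph{time-abstract history-dependent} (H) schedulers see the time-abstract path;
\item[$\circ$] \emph{hop-counting} (C) schedulers see the current location and the number of steps.
\end{itemize}
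Thus $\mathrm T\supseteq\mathrm E\supseteq\mathrm H\supseteq\mathrm C$. We work with deterministic schedulers. Randomisation does not improve the optimum of T, E or H \cite{RS11,RS10}.

\paragraph{Induced Probability Space.}
After $i-1$ steps, a scheduler prescribes an action $a(x)$ for every time $x\ge0$ spent in $l_{i-1}$. The delay $X_i$ has the hazard rate $h_i(x)=\bR(l_{i-1},a(x),L)$, that is, it exceeds $x$ with probability $\exp(-\int_0^xh_i)$. The action taken is $a_i=a(X_i)$, and $l_i$ is drawn from $\bP(l_{i-1},a_i,\cdot)$.

\paragraph{Time-Bounded Reachability Probability.}
For $t>0$, let $\Pr_\Sch(t)$ be the probability of reaching $B$ by time $t$ under the scheduler $\Sch$. Its suprema over the four classes are $\VT(t)\ge\VE(t)\ge\VH(t)\ge\VC(t)$. We write $\VT(l,t)$ if the initial location is $l$. All these functions are non-decreasing in $t$. In uniform CTMDPs, $\VH=\VC$ \cite{BHKH05}.

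\paragraph{Replay Probability.}
For a sequence $\lambda_1,\lambda_2,\ldots$ of rates and $x>0$, we put
\[
G_n(x)=\Pr[Y_1+\dots+Y_n\le x],\qquad G_0(x)=1,
\]
where the $Y_i$ are fresh, independent exponential variables with rates $\lambda_i$. If the rates are random, then so is $G_n(x)$. Under an H scheduler, $G_n(x)$ is the conditional probability of $\tau_n\le x$ given the time-abstract run.

\section{The Price of Time Abstraction}

We first reduce the comparison of scheduler classes to an inequality about delays. We then prove this inequality, with the respective constants, for uniform CTMDPs, for non-uniform CTMDPs, and for early schedulers. The section closes with the examples that provide the lower bounds.

\subsection{Delay Processes}

A \emph{delay process} is a sequence $(X_i,\lambda_i)_{i\ge1}$, adapted to a filtration $(\F_i)_{i\ge0}$, with the following property. Given $\F_{i-1}$, the delay $X_i$ has an $\F_{i-1}$-measurable hazard rate function $h_i$ with values in a fixed finite set of positive rates, and $\lambda_i=h_i(X_i)$. We put $\tau_i=X_1+\dots+X_i$. The process is \emph{early} if each $h_i$ is constant. In this case $\lambda_i$ is $\F_{i-1}$-measurable, and $X_i$ is conditionally exponential with rate $\lambda_i$.

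The time-abstract value of the current path is a supermartingale under every timed scheduler, because time has no influence on the target of a given action. The next lemma uses this supermartingale for a change of measure in the manner of Doob's $h$-transform.

\begin{lemma}\label{lem:transfer}
Let $t,x>0$. Suppose that
\begin{equation}\label{eq:key}
\E\left[\frac{\ind{\tau_N\le t}}{G_N(x)}\right]\le\kappa
\end{equation}
holds for every delay process whose rates are exit rates of $\M$ and every bounded stopping time $N$. Then $\VT(t)\le\kappa\VH(x)$. If \eqref{eq:key} holds for all such processes that are early, then $\VE(t)\le\kappa\VH(x)$. If $B$ can be entered only within the first $d$ steps, it suffices to consider $N\le d$.
\end{lemma}

\begin{proof}
Give a time-abstract run the payoff $G_n(x)$ if $l_n$ is its first location in $B$, and $0$ if it avoids $B$. For a time-abstract path $\pi$, let $U(\pi)$ be the supremum of the expected payoff when $\pi$ is continued by an H scheduler. Then $\VH(x)=\sum_l\nu(l)U(l)$. Fix $\eta>0$ and put $W=U+\eta$. If $\pi$ ends in $l$ and $a$ is enabled in $l$, then
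\begin{equation}\label{eq:super}
W(\pi)\ \ge\ W(\pi,a):=\sum_{l'}\bP(l,a,l')\,W(\pi al').
\end{equation}

Fix a timed scheduler and an initial location $l_0$. We define a second measure on runs, with expectation $\tilde\E$. Actions and delays are generated as before, but the successor $l'$ is drawn with probability $\bP(l,a,l')W(\pi al')/W(\pi,a)$. Under this measure, $(X_i,\lambda_i)$ is still a delay process, and it is early if the scheduler is.

By \eqref{eq:super}, each step contributes a factor of at most $W(\pi)/W(\pi al')$ to the density of the original measure with respect to the new one. On a path that first visits $B$ at step $n$, the product of these factors is at most $W(l_0)/G_n(x)$. Let $N$ be the minimum of $d$ and the index of the first visit to $B$. Then
\[
\Pr[B\text{ is reached by time }t\text{ and within }d\text{ steps}]\ \le\ W(l_0)\,\tilde\E\left[\frac{\ind{\tau_N\le t}}{G_N(x)}\right]\ \le\ \kappa\,W(l_0).
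\]
Let $\eta\to0$ and, if necessary, $d\to\infty$, and average over $l_0$.
\end{proof}

\subsection{Uniform CTMDPs}

In a uniform CTMDP the steps form a Poisson process, and only the stopping time in \eqref{eq:key} can be chosen. Stopping at once yields $1$. Going on increases the weight $1/G_N$, but risks missing the time bound. We show that the risk outweighs the gain when $x=c^*t$.

\begin{theorem}\label{thm:uniform}
Let $c^*=1/(1-e^{-1/e})$. For every uniform CTMDP and every $t>0$,
\[
\VC(c^*t)=\VH(c^*t)\ \ge\ \VT(t).
\]
\end{theorem}

\begin{proof}
Scale time such that $\lambda=1$. Put $c=c^*$, $z=e^{-1/e}$ and $x=ct$, so that $t=(1-z)x$. Write $G_n=G_n(x)$ and
\[
q_n=1-G_n=e^{-x}\sum_{j<n}\frac{x^j}{j!}.
\]
We prove \eqref{eq:key} with $\kappa=1$. By conditioning on $\F_0$, we may assume $N\ge1$. Let $R_n=t-\tau_n$ be the remaining time. The probability that the time bound is first exceeded at a step $n\le N$ is
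\[
D_n=\E\big[\ind{N\ge n,\ R_{n-1}\ge0}\,e^{-R_{n-1}}\big],
\]
and $D_1=e^{-t}$. Since $1/G_n=1+q_n/G_n$, we have to show
\begin{equation}\label{eq:odds}
\E\Big[\ind{R_N\ge0}\,\frac{q_N}{G_N}\Big]\ \le\ \sum_{n\ge1}D_n .
\end{equation}
Call the stop \emph{tight} if $0\le R_N\le-\ln q_N$, and \emph{loose} if $R_N>-\ln q_N$.

\emph{Tight stops.} If $R_{n-1}\ge0$, the conditional probability of $0\le R_n\le-\ln q_n$ given $\F_{n-1}$ is at most
\[
\int_0^{-\ln q_n}e^{-(R_{n-1}-r)}\,dr=e^{-R_{n-1}}\,\frac{G_n}{q_n}.
\]
Tight stops with $N=n$ therefore contribute at most $D_n$ to the left side of \eqref{eq:odds}. We use this for $n\ge2$. All stops with $N=1$ together contribute at most $(1-e^{-t})q_1/G_1=e^{-t}A$, where
\[
A=\frac{e^t-1}{e^x-1}\le\min\{1/c,\ e^{-zx}\}.
\]
It remains to bound the contribution of loose stops by $e^{-t}(1-A)$. For this we use the number $Z$ of all steps of the process in $[0,t]$, which is Poisson distributed with mean $t$. (This is the information given to the prophetic schedulers of \cite{BHHK15}.) We split at an index $m\ge2$, which is chosen in the table below.

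\emph{Loose stops with $N\ge m$.} Here $Z\ge N$, and hence $q_N/G_N\le1/G_Z$. By Jensen's inequality,
\[
G_n=\frac{x^n}{n!}\int_0^1nu^{n-1}e^{-xu}\,du\ \ge\ \frac{x^n}{n!}\,e^{-xn/(n+1)}.
\]
So these stops contribute at most
\[
e^{-t}\sum_{n\ge m}\frac{t^n}{n!\,G_n}\ \le\ e^{-t}\sum_{n\ge m}c^{-n}e^{xn/(n+1)}\ \le\ e^{-t}\,w(m,x),
\]
where
\[
w(m,x)=\frac{c^{-m}e^{xm/(m+1)}}{1-c^{-1}e^{x/((m+1)(m+2))}}.
\]
The last step compares the sum with a geometric series. The denominator of $w$ is positive in all cases below.

\emph{Loose stops with $N<m$, for $x\le5$.} A loose stop at step $n$ requires $q_n>e^{-t}$, that is, $\sum_{j<n}x^j/j!>e^{zx}$. This is false for $n=1$. It is false for $n=2$ and $x\ge2$, and for $n=3$ and $x\ge3.5$. Indeed, $3<e^{2z}$ and $10.625<e^{3.5z}$, and in both ranges the logarithmic derivative of the sum is at most $(n-1)/x<z$. Hence there are no loose stops with $N<m$ in the first three rows of the table.

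\emph{Loose stops with $N<m$, for $x>5$.} Here we take $m=\lfloor x\rfloor+1$, so that $N=n\le x$. The median of the Erlang distribution with $n$ phases of rate $1$ is less than $n$ \cite{CR86}, so $G_n\ge\frac12$. The Chernoff bound gives $q_n\le z^{-(n-1)}e^{-(1-z)x}=e^{(n-1)/e-t}$, that is, $q_n^{\,e}\le e^{n-1-et}$. At a loose stop with $N=n$, we therefore have
\[
\E[e^Z\mid\F_N]=e^{n+(e-1)R_n}\ \ge\ e^nq_n^{\,1-e}\ \ge\ e^{1+et}q_n\ \ge\ \tfrac12e^{1+et}\,\frac{q_n}{G_n}.
\]
As $\E[e^Z]=e^{(e-1)t}$, these stops contribute at most $\frac2e\,e^{-t}$.

The function $w(m,x)$ increases with $x$. For the last row, note that
\[
w(m,m)=\frac{(e/c)^m\,e^{-m/(m+1)}}{1-c^{-1}e^{m/((m+1)(m+2))}}
\]
decreases for $m\ge6$. With $z=0.69220\ldots$ and $c=3.24886\ldots$, we obtain the following upper bounds on the contributions, in units of $e^{-t}$.
\[
\begin{array}{c|c|c|c|c|c}
\text{range}&m&A&\text{loose, }N\ge m&\text{loose, }N<m&\text{sum}\\\hline
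0<x\le2&2&0.308&w(2,2)<0.565&0&0.873\\
2<x\le3.5&3&0.251&w(3,3.5)<0.636&0&0.887\\
3.5<x\le5&4&0.089&w(4,5)<0.771&0&0.860\\
5<x&\lfloor x\rfloor+1&0.032&w(6,6)<0.222&2/e<0.736&0.990
\end{array}
\]
Every sum is below $1$, which proves \eqref{eq:odds}. Lemma \ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Non-uniform CTMDPs}

With several rates, $G_n$ depends on all the rates chosen along the run. We bound its reciprocal by a polynomial in the mean delays whose expectation we can control under every scheduler. Let $s_{k,n}$ be the $k$-th elementary symmetric polynomial in $1/\lambda_1,\ldots,1/\lambda_n$, with $s_{0,n}=1$ and $s_{k,n}=0$ for $k>n$.

We use the following theorem of Efron \cite{Efr65}. If $Y_1,\ldots,Y_n$ are independent and have log-concave densities, and $\varphi$ is non-decreasing in each argument, then $\E[\varphi(Y_1,\ldots,Y_n)\mid\sum_iY_i=y]$ is non-decreasing in $y$.

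\begin{lemma}\label{lem:reciprocal}
For all rates $\lambda_1,\ldots,\lambda_n>0$ and all $x>0$,
\[
\frac1{G_n(x)}\ \le\ \sum_{k=0}^n\frac{k!\,s_{k,n}}{x^k}.
\]
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Let $n\ge1$, $G=G_n$ and $S=\sum_iY_i$. Substitution gives
\[
G(\theta x)=\int_{y\ge0,\ \sum_iy_i\le x}\theta^n\prod_i\lambda_ie^{-\theta\lambda_iy_i}\,dy .
\]
Differentiating at $\theta=1$, we obtain
\[
\frac{xG'(x)}{G(x)}=n-\E\Big[\sum_i\lambda_iY_i\ \Big|\ S\le x\Big].
\]
By Efron's theorem the right side is non-increasing in $x$. Thus $\ln G(x)$ is a concave function of $\ln x$. Fix $x$ and put $r=xG'(x)/G(x)\ge0$. Concavity gives $G(y)\le G(x)(y/x)^r$ for all $y>0$. For $u>0$, it follows that
\[
\prod_i\frac1{1+u/\lambda_i}=\E[e^{-uS}]=\int_0^\infty ue^{-uy}G(y)\,dy\ \le\ G(x)\,\frac{\Gamma(r+1)}{(ux)^r}.
\]
Equivalently, $(ux)^r/\Gamma(r+1)\le G(x)\sum_ks_{k,n}u^k$. Integrate this against $xe^{-ux}\,du$ over $u>0$. The left side becomes $1$, and the right side becomes $G(x)\sum_kk!\,s_{k,n}/x^k$.
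\end{proof}

\begin{lemma}\label{lem:geometric}
For every delay process, every stopping time $N\le d$, and all $t,x>0$,
\[
\E\left[\frac{\ind{\tau_N\le t}}{G_N(x)}\right]\ \le\ \Pr[\tau_N\le t]+\sum_{k=1}^d\Big(\frac tx\Big)^k .
\]
\end{lemma}

\begin{proof}
Let $Z(u)$ be the number of steps up to time $u$. It is almost surely finite, because the rates are bounded. The density of a delay is its hazard rate times its survival function, and $\lambda_i$ is the hazard rate at the moment of the step. Hence
\[
\E\Big[\frac{\ind{\tau_i\le u}}{\lambda_i}\ \Big|\ \F_{i-1}\Big]=\int_0^u\Pr[\tau_{i-1}\le v<\tau_i\mid\F_{i-1}]\,dv .
\]
For $k\ge1$, we have $s_{k,Z(u)}=\sum_{i\ge1}\ind{\tau_i\le u}\,s_{k-1,i-1}/\lambda_i$. Taking expectations gives
\[
\E[s_{k,Z(u)}]=\int_0^u\E[s_{k-1,Z(v)}]\,dv,
\]
and so $\E[s_{k,Z(u)}]=u^k/k!$ by induction on $k$. On $\{\tau_N\le t\}$ we have $s_{k,N}\le s_{k,Z(t)}$. The claim now follows from Lemma \ref{lem:reciprocal}.
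\end{proof}

\begin{theorem}\label{thm:general}
For every CTMDP, every $t>0$ and every $c>1$,
\[
\VH(ct)\ \ge\ \Big(1-\frac1c\Big)\VT(t).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:geometric}, we can apply Lemma \ref{lem:transfer} with $x=ct$ and $\kappa=\sum_{k\ge0}c^{-k}=c/(c-1)$.
\end{proof}

To compare the two classes at the same time bound, we need to know how fast $\VT$ can grow. For Markov chains, the next lemma follows from the steepest increase property of phase-type densities, conjectured by O'Cinneide and proved by Yao \cite{Yao02}. Our proof for the controlled case rests on the observation that a return to an earlier location only wastes time.

\begin{lemma}\label{lem:growth}
If $\M$ has $n$ live locations, then $\VT(\theta t)\ge\theta^n\,\VT(t)$ for all $t>0$ and $0<\theta<1$.
\end{lemma}

\begin{proof}
We may merge $B$ into a single location. Fix a timed scheduler $\Sch$ and an integer $m>n$. Put $h=t/m$, and let $y_i$ be the location at time $ih$. For $0\le i<m$, let $A_i$ be the event that $y_m\in B$ and that $y_j=y_i$ for some $j\in\{i+1,\ldots,m\}$.

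At the first time $jh>ih$ with $y_j=y_i$, the conditional probability of $y_m\in B$ is at most $\VT(y_i,t-jh)\le\VT(y_i,t-h-ih)$. Therefore
\[
\Pr[A_i]\ \le\ \E[\VT(y_i,t-h-ih)]\ \le\ \VT(t-h).
\]
The second inequality holds because a timed scheduler can follow $\Sch$ until time $ih$ and then continue with a scheduler that is arbitrarily close to optimal.

On a run with $y_m\in B$, the event $A_i$ fails only if $i$ is the last occurrence of a live location in $y_0,\ldots,y_m$. This happens for at most $n$ indices. Summing over $i$ gives $(m-n)\Pr_\Sch(t)\le m\VT(t-h)$, and hence
\[
\VT\big((1-\tfrac1m)t\big)\ \ge\ (1-\tfrac nm)\,\VT(t).
\]
Apply this inequality $\lceil\ln\theta/\ln(1-\frac1m)\rceil$ times and let $m\to\infty$.
\end{proof}

\begin{theorem}\label{thm:equal}
For every CTMDP with $n$ live locations and every $t>0$,
\[
\VT(t)\ \le\ e\,(n+1)\,\VH(t).
\]
If no live location lies on a cycle, then $\VT(t)\le(n+1)\VH(t)$.
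\end{theorem}

\begin{proof}
The case $n=0$ is trivial. Otherwise, let $\theta=n/(n+1)$. Theorem \ref{thm:general} and Lemma \ref{lem:growth} give
\[
\VH(t)\ \ge\ (1-\theta)\VT(\theta t)\ \ge\ (1-\theta)\theta^n\VT(t)\ \ge\ \frac{\VT(t)}{e(n+1)}.
\]
In the acyclic case, $B$ can be entered only within $n$ steps, and we apply Lemmas \ref{lem:transfer} and \ref{lem:geometric} with $x=t$ and $d=n$.
\end{proof}

\subsection{Early Schedulers}

An early scheduler cannot abandon a slow action. Whenever it chooses the rate $\lambda_i$, it misses the time bound with probability at least $e^{-\lambda_it}$. We treat this risk as an income. Half of it is saved, and the other half is used to bet on short delays. The savings cover the excess of $1/G_N$ over $1$ as long as the mean delays add up to clearly less than $ct$. They can add up to more within time $t$ only if the bets have paid off.

\begin{theorem}\label{thm:early}
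For every $\varepsilon\in(0,1)$ there is a $c_0$ such that the following holds for all $c\ge c_0$, with $K=c^{(1-\varepsilon)c}$. For every CTMDP and every $t>0$,
\[
\VE(t)\ \le\ (1+e^{-K})\,\VH(ct).
\]
If $\lambda t\le K$, then $\VE(t)\le\VH(ct)$.
\end{theorem}

\begin{proof}
Scale time such that $t=1$, and put $\delta=\varepsilon/3$. Throughout, $c$ is sufficiently large in terms of $\varepsilon$. Consider an early delay process and a bounded stopping time $N$. Define
\[
b_0=K,\qquad\beta_i=\min\{b_{i-1},\lambda_i\},\qquad b_i=\beta_i-\ln\Big(1+\frac{c\beta_i}{\lambda_i}\Big)+c\beta_iX_i ,
\]
up to the first index $\sigma\ge0$ with $\sigma=N$ or $\beta_{\sigma+1}\le1$. Since $\beta_{i+1}$ is $\F_i$-measurable, $\sigma$ is a stopping time. For $1\le i\le\sigma$ we have $1<\beta_i\le\lambda_i$. For $i\le\sigma$, put
\[
\Psi_i=\ind{\tau_i\le1}\Big(1+\tfrac12e^{-b_i}+\tfrac12\sum_{j=1}^ie^{-\lambda_j}\Big).
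\]
On $\{\sigma\ge i,\ \tau_{i-1}\le1\}$, we have
\[
\Pr[\tau_i>1\mid\F_{i-1}]\ge e^{-\lambda_i}\quad\text{and}\quad\E[e^{-b_i}\mid\F_{i-1}]=e^{-\beta_i}\le e^{-b_{i-1}}+e^{-\lambda_i}.
\]
So $\Psi$, stopped at $\sigma$, is a supermartingale with $\Psi_0\le1+e^{-K}$. If all rates are at most $K$, then $\beta_1=\lambda_1$, and it remains a supermartingale when we redefine $\Psi_0=1$. By Lemma \ref{lem:transfer}, both claims thus follow from
\begin{equation}\label{eq:dominate}
\E\left[\frac{\ind{\tau_N\le1}}{G_N(c)}\ \middle|\ \F_\sigma\right]\ \le\ \Psi_\sigma .
\end{equation}
Both sides vanish if $\tau_\sigma>1$, so let $\tau_\sigma\le1$. We first show
\begin{equation}\label{eq:prefix}
\frac1{G_\sigma((1-\delta)c)}\ \le\ \min\Big\{1.02,\ 1+\tfrac12\sum_{j=1}^\sigma e^{-\lambda_j}\Big\}.
\end{equation}

This is trivial for $\sigma=0$. Let $\sigma\ge1$, $\mu=\sum_{j\le\sigma}1/\lambda_j$ and $\lambda_*=\min_{j\le\sigma}\lambda_j>1$. Since $\ln(1+cu)\ge u\ln c$ for $u\in[0,1]$, we have
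\[
b_j\ \le\ \beta_j\Big(1-\frac{\ln c}{\lambda_j}+cX_j\Big)\ \le\ b_{j-1}\exp\Big(cX_j-\frac{\ln c}{\lambda_j}\Big)\qquad(1\le j\le\sigma).
\]
Hence $1<\beta_\sigma\le b_{\sigma-1}\le K\exp(c-(\mu-1)\ln c)$, which gives
\[
\mu\ \le\ (1-3\delta)c+\frac c{\ln c}+1\ \le\ (1-2\delta)c .
\]
We apply the Chernoff bound with parameter $\theta=\delta\lambda_*$. As $(1-u)^{-1}\le e^{u/(1-\delta)}$ for $u\in[0,\delta]$, it yields
\[
1-G_\sigma((1-\delta)c)\ \le\ \exp\Big(\frac{\theta\mu}{1-\delta}-\theta(1-\delta)c\Big)\ \le\ e^{-\delta^3c\lambda_*}\ \le\ e^{-5\lambda_*}.
\]
So the left side of \eqref{eq:prefix} is at most $1+2e^{-5\lambda_*}$, which proves \eqref{eq:prefix}.

If $\sigma=N$, then \eqref{eq:prefix} implies \eqref{eq:dominate}. If $\sigma<N$, we use $G_N(c)\ge G_\sigma((1-\delta)c)\,\hat G(\delta c)$, where $\hat G$ is the replay probability for the rates $\lambda_{\sigma+1},\ldots,\lambda_N$. We apply Lemma \ref{lem:geometric} to the process after $\sigma$. For $\delta c\ge11$, it bounds the left side of \eqref{eq:dominate} by
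\[
1.02\,\Big(\Pr[X_{\sigma+1}\le1\mid\F_\sigma]+\frac1{\delta c-1}\Big)\ \le\ 1.02\,\big(1.1-e^{-\lambda_{\sigma+1}}\big).
\]
Since $\beta_{\sigma+1}\le1$, there are two cases. If $\lambda_{\sigma+1}\le1$, this bound is less than $1\le\Psi_\sigma$. If $b_\sigma\le1$, then $\sigma\ge1$, and the bound is less than $1.122<1+\frac1{2e}\le\Psi_\sigma$.
\end{proof}

\subsection{Examples}

All our lower bounds use one family of CTMDPs. A \emph{chain} has the locations $l_0,\ldots,l_n$ and $\bot$. It starts in $l_0$, and its goal is $l_n$. Two actions are enabled in each $l_j$ with $j<n$:
\begin{itemize}
\item[$\circ$] \emph{go} leads to $l_{j+1}$ with rate $\lambda_{j+1}$;
\item[$\circ$] \emph{quit} has exit rate $\Lambda$, and leads to $l_n$ with probability $p_j$ and to $\bot$ otherwise.
\end{itemize}
The locations $l_n$ and $\bot$ only have a self-loop of rate $\Lambda$. Below, $G_j$ refers to the rates $\lambda_1,\ldots,\lambda_j$ of the go actions. We choose the $p_j$ such that quitting offers a time-abstract scheduler no advantage. Balancing the non-adaptive options is a common device in the study of adaptivity gaps; see, for example, \cite{BT26}.

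\begin{theorem}\label{thm:generallow}
Let $c\ge1$, $n\ge1$ and $\kappa<\sum_{j=0}^nc^{-j}$. There is a chain with $n$ live locations and $\VT(1)>\kappa\,\VH(c)$. In particular, the factor $1-1/c$ in Theorem \ref{thm:general} and the factor $n+1$ for acyclic CTMDPs in Theorem \ref{thm:equal} are best possible.
\end{theorem}

\begin{proof}
Let all $\lambda_j$ equal $\eta$, and let $p_j=G_n(c)/G_j(c)$. An H scheduler that quits in $l_j$ succeeds by time $c$ with probability at most $p_jG_j(c)$. Hence $\VH(c)=G_n(c)$. The timed scheduler that plays go until time $u<1$ and quit afterwards shows
\[
\frac{\VT(1)}{\VH(c)}\ \ge\ \frac{G_n(u)}{G_n(c)}+\big(1-e^{-\Lambda(1-u)}\big)\sum_{j<n}\frac{e^{-\eta u}(\eta u)^j}{j!\,G_j(c)} .
\]
As $\eta\to0$, we have $G_j(y)\sim(\eta y)^j/j!$. So the right side tends to $\sum_{j\le n}(u/c)^j$ for $\eta\to0$ and $\Lambda\to\infty$. Now let $u\to1$.
\end{proof}

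In the next two examples, all $p_j$ equal $p=G_n(ct)$, so that $\VH(ct)=p$. For a given scheduler $\Sch$, let $\rho$ be the probability of reaching $l_n$ by time $t$ without quitting. Let $D$ be the probability of being in neither $l_n$ nor $\bot$ at time $t$. Then
\begin{equation}\label{eq:chain}
\Pr\nolimits_\Sch(t)=\rho+p(1-\rho-D)=p+(1-p)\rho-pD .
\end{equation}
A clock lets the scheduler go on for as long as it is far ahead of time, and quit as soon as it is not.

\begin{theorem}\label{thm:uniformlow}
For every $0<c<c^*$, there are a uniform CTMDP and a $t>0$ with $\VE(t)>\VH(ct)$.
\end{theorem}

\begin{proof}
Let all exit rates be $1$, let $t$ be large, and put $z=e^{-1/e}$ and $n=\lfloor zct\rfloor$. Note that $n/e\le t$. On entering $l_j$, our scheduler plays go if $\tau_j\le j/e$, and quit otherwise.

If the run is in $l_j$ at time $t$, where $1\le j<n$, then exactly $j$ steps have occurred and $\tau_{j-1}\le(j-1)/e$. This has probability at most
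\[
e^{-t}\,t\,\frac{((j-1)/e)^{j-1}}{(j-1)!}\ \le\ te^{-t}.
\]
For $j=0$ the probability is $e^{-t}$. Hence $D\le nte^{-t}$.

If $n$ numbers have a non-positive sum, then some cyclic shift of them has only non-positive partial sums: start after a maximal partial sum. We apply this cycle lemma to the numbers $X_i-1/e$, where the $X_i$ are the independent delays of the $n$ go actions. With Stirling's formula, we obtain
\[
\rho\ \ge\ \frac1n\,G_n(n/e)\ \ge\ \frac1n\,e^{-n/e}\,\frac{(n/e)^n}{n!}\ \ge\ e^{-n/e}\,t^{-O(1)}.
\]
Since $ct/n\ge e^{1/e}$, we also have
\[
1-p\ \ge\ e^{-ct}\frac{(ct)^{n-1}}{(n-1)!}\ \ge\ e^{-ct+n+n/e}\,t^{-O(1)}.
\]
Thus $(1-p)\rho\ge e^{-(1-z)ct}\,t^{-O(1)}$. As $(1-z)c=c/c^*<1$, this exceeds $D$ for large $t$, and \eqref{eq:chain} gives the claim.
\end{proof}

Without uniformity, the go actions can become slower as it becomes less likely that they are used. Their mean delays then add up like a harmonic series, which defeats every constant stretch.

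\begin{theorem}\label{thm:earlylow}
For every $\varepsilon>0$ and all sufficiently large $c$, there is a CTMDP with $\lambda\le K=c^{(1+\varepsilon)c}$ and
\[
\VE(1)\ \ge\ (1+e^{-K})\,\VH(c)\ >\ 0 .
\]
\end{theorem}

\begin{proof}
Fix $\delta\in(0,\frac12)$ with $1/(1-2\delta)<1+\varepsilon$. Put
\[
\alpha=\frac\delta{c+2},\qquad a=1-e^{-\alpha},\qquad g=\frac{\ln(8/a)}{1-2\delta}>2 .
\]
Let $n$ be minimal with $\sum_{i\le n}1/i\ge g(c+1)$. We use the chain with $\lambda_j=(n-j+1)g$, $\Lambda=ng/\delta$ and $t=1$. As $\ln n\le g(c+2)$ and $g\sim\ln c/(1-2\delta)$, we have $\lambda=\Lambda\le K$ for large $c$. The total delay of the $n$ go actions has its mean in $[c+1,c+2]$, and its variance is at most $2/g^2\le\frac12$. By Chebyshev's inequality, $p\le\frac12$.

Our scheduler plays go as long as all delays so far have satisfied $X_j\le\alpha/\lambda_j$, and quit otherwise. Each of these conditions holds with probability $a$, and the delays that satisfy them add up to at most $\delta$. So $\rho\ge a^n$. If the run is in neither $l_n$ nor $\bot$ at time $1$, then the first violating delay exceeds $1-2\delta$, or the delay of quit exceeds $\delta$. Hence
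\[
D\ \le\ \sum_{j=1}^na^{j-1}\Big(\frac a8\Big)^{n-j+1}+e^{-ng}\ \le\ \frac{a^n}7+\Big(\frac a8\Big)^n\ \le\ \frac{a^n}2 .
\]
By \eqref{eq:chain}, $\VE(1)/p\ge1+\rho-D\ge1+a^n/2\ge1+e^{-ng}\ge1+e^{-K}$.
\end{proof}

Theorems \ref{thm:early} and \ref{thm:earlylow} match, and together they give the following.

\begin{corollary}\label{cor:early}
As $c\to\infty$, the supremum of $\VE(t)/\VH(ct)$ over all CTMDPs and time bounds with $\VH(ct)>0$ is $1+\exp(-c^{(1+o(1))c})$. As $K\to\infty$, the infimum of all $c$ such that $\VH(ct)\ge\VE(t)$ holds whenever $\lambda t\le K$ is $(1+o(1))\ln K/\ln\ln K$.\hfill$\square$
\end{corollary}

For a scheduler that wants to \emph{avoid} the goal region, the natural compensation for a missing clock is a shorter time bound. Our last example shows that no constant factor secures a bounded ratio, even in the uniform case.

\begin{theorem}\label{thm:min}
For all $c\ge1$ and $\eta>0$, there is a uniform CTMDP in which all H schedulers reach the goal by time $1$ with the same probability $v>0$, while some early scheduler reaches it by time $c$ with probability at most $\eta v$.
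\end{theorem}

\begin{proof}
Take a chain with all exit rates $1$ and $p_j=G_n(1)/G_{j+1}(1)$. Every H scheduler obtains $v=G_n(1)$. Since $G_k(1)\ge1/(e\,k!)$, we have $p_j\le e\,(j+1)!\,v$.

Fix an integer $m>2c$. Let $0=n_0<n_1<\dots<n_m=n-1$ and $d_i=n_i-n_{i-1}$. Our scheduler quits in $l_{n_i}$ for the first $i\ge1$ with $\tau_{n_i}-\tau_{n_{i-1}}\le\frac12$, and plays go otherwise. If there is no such $i$, the goal is not reached by time $c$. A block of $d$ steps takes time at most $\frac12$ with probability at most $2^{-d}/d!$. So the goal is reached by time $c$ with probability at most
\[
v\sum_{i=1}^m\frac{e\,(n_{i-1}+d_i+1)!}{2^{d_i}\,d_i!}.
\]
For fixed $n_{i-1}$, the $i$-th summand tends to $0$ as $d_i\to\infty$. We can therefore choose $d_1,\ldots,d_m$ in turn such that each summand is at most $\eta/m$.
\end{proof}

\section{Extension to Continuous-Time Markov Games}\label{sec:games}

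In a turn-based continuous-time Markov game \cite{BFKKK13,RS10}, the locations of a CTMDP are divided between a maximiser and a minimiser. A strategy is the restriction of a scheduler to the paths that end in the locations of one player. For $\mathrm X\in\{\mathrm T,\mathrm E,\mathrm H\}$ and a strategy $\Sch_D$ of the minimiser, we put
\[
V_{\mathrm X}^{\Sch_D}(t)=\sup_{\Sch_A\in\mathrm X}\Pr\nolimits_{\Sch_A+\Sch_D}(t)
\qquad\text{and}\qquad
V_{\mathrm X}(t)=\inf_{\Sch_D\in\mathrm X}V_{\mathrm X}^{\Sch_D}(t),
\]
where $\Sch_A$ ranges over the strategies of the maximiser and $\Sch_A+\Sch_D$ is the combined scheduler.

Our inequalities for delay processes do not depend on who chooses the rates. Consequently, a time-abstract strategy that keeps the reachability probability low against time-abstract opponents also gives a guarantee against opponents who have a clock.

\begin{theorem}\label{thm:games}
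Let $\Sch_D$ be an H strategy of the minimiser in a finite turn-based Markov game, and let $t>0$.
\begin{enumerate}
\item For all $c>1$, $\ \VT^{\Sch_D}(t)\le\frac c{c-1}\VH^{\Sch_D}(ct)$.
\item If the game is uniform, then $\VT^{\Sch_D}(t)\le\VH^{\Sch_D}(c^*t)$.
\item For $c$ and $K$ as in Theorem \ref{thm:early}, $\ \VE^{\Sch_D}(t)\le(1+e^{-K})\VH^{\Sch_D}(ct)$. The factor can be omitted if $\lambda t\le K$.
\end{enumerate}
The same inequalities hold between the game values $\VT$, $\VE$ and $\VH$.
\end{theorem}

\begin{proof}
In the proof of Lemma \ref{lem:transfer}, let $U(\pi)$ be the supremum of the expected payoff over the H strategies of the maximiser, played against $\Sch_D$. Inequality \eqref{eq:super} then holds for all enabled actions if $\pi$ ends in a location of the maximiser, and for the action $\Sch_D(\pi)$ otherwise. No other actions occur in a play against $\Sch_D$, so the rest of that proof applies unchanged. The required instances of \eqref{eq:key} were established in the proofs of Theorems \ref{thm:general}, \ref{thm:uniform} and \ref{thm:early}.

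For the game values, take the infimum over all H strategies $\Sch_D$ on both sides. The left side can only decrease if the minimiser may also use timed or early strategies.
\end{proof}

Since CTMDPs are games in which the maximiser owns all locations, Theorems \ref{thm:generallow}, \ref{thm:uniformlow} and \ref{thm:earlylow} show that these bounds are sharp in the same sense as for CTMDPs.

\end{document}
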